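# ON CROSS-VALIDATING THE PILOT OF A VARIABLE BANDWIDTH DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Abramson's square root law estimator is cross-validated, the omitted observation may be removed from the pilot estimator or, as a shortcut, left in it. It is shown that the choice matters to first order, and that two is the critical dimension. We use integrated squared error with a compactly supported weight, a bounded density which is locally smooth and positive, a normal or Epanechnikov-type kernel, and a fine geometric grid of bandwidths. Suppose that the pilot bandwidth has its usual size and that the leading bias term does not vanish. On the line the shortcut then loses an explicit constant factor. In $p\ge2$ dimensions it degrades the rate from $n^{-8/(p+8)}$ to the fixed bandwidth rate $n^{-4/(p+4)}$. If $p\ge 2$ and the shortcut chooses both bandwidths, from a grid extending down to $n^{-1/p}$, the estimator is inconsistent.

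*AMS subject classifications.* Primary 62G07; secondary 62G20.

*Key words and phrases.* Cross-validation, density estimation, inconsistency, minimal penalty, pilot estimator, square root law.

## 1. Introduction

A variable bandwidth density estimator uses the data twice. A pilot estimator is computed first. Then, following Abramson's square root law [1], the kernel at each observation is given a width inversely proportional to the square root of the pilot there. For smooth positive $p$-variate densities this reduces squared error on compact sets from order $n^{-4/(p+4)}$ to order $n^{-8/(p+8)}$.

To cross-validate such an estimator one must decide what it means to leave an observation out. Hall [7] removes it from both stages, and obtains an asymptotically optimal bandwidth. The earlier score of Silverman ([13], Section 5.3) removes its kernel from the final sum, but leaves the widths of the other kernels unchanged. We call this *the shortcut*. The same device is used with likelihood criteria (e.g., [15]). It looks harmless, since one observation has a vanishing effect on the pilot. We ask whether Hall's second deletion is needed.

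It is, and the reason appears in Section 2. There we show that the shortcut estimates squared bias correctly, but replaces the variance constant by a smaller one, which may be negative.

Section 3 determines the sign and its consequences. For the normal, Epanechnikov, biweight and all higher kernels of the same family, the altered constant is always positive if $p=1$, and takes negative values if $p\ge2$. With a pilot bandwidth of the usual size and a nonvanishing leading bias term, the shortcut therefore costs only a constant factor on the line, 11% for the normal kernel. In higher dimensions it forfeits the whole improvement in rate. If it is also used to tune the pilot when $p\geq2$, it is drawn to very small bandwidths, and it is inconsistent when these may be as small as $n^{-1/p}$. The case $p=2$ is of particular interest because of the estimator's use for spatial data [3]. All these results concern weighted squared error and a geometric grid of bandwidths, under conditions (K) and (F) of Section 2.

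The closest earlier work is of two kinds. Hall and Marron [8] found that the pilot contributes to the variance at first order. Bias expansions were given by Hall [6] and McKay [11], and uniform rates by Giné and Sang [5]; see also Jones, McKay and Hu [9]. Hall's cross-validation theorem [7] treats final bandwidths of size $n^{-1/(p+8)}$. That range does not suffice here, because the shortcut leaves it, and so we derive the expansions we need directly.

Second, Birgé and Massart [2] showed that model selection breaks down when the penalty falls below a minimal level. Lerasle, Magalhães and Reynaud-Bouret [10] identified that level for linear kernel density estimators. Our estimator is nonlinear, so their theorems do not apply, but their mechanism is the one at work (Remark 3.2). We know of no previous asymptotic analysis of the bandwidths chosen by the shortcut.

We now define the estimator and the two criteria. Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^p$, and let $K$ be a kernel. For a function $\phi$ and a bandwidth $b$, write $\phi_b(u)=b^{-p}\phi(u/b)$. Fix $A>0$ and put

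$$\tilde f(x)=\frac1n\sum_{i}K_{h_1}(x-X_i),\qquad \Phi(u,t)=K_{h/\sqrt t}(u)\,I(|u|\le A).\tag{1.1}$$

The estimator, with pilot bandwidth $h_1$ and final bandwidth $h$, is that of [7], Section 3:

$$\check f(x)=\frac1n\sum_i\Phi\{x-X_i,\tilde f(X_i)\}.\tag{1.2}$$

Its loss is $\mathrm{WISE}=\int(\check f-f)^2w$, for a weight function $w$. Let $\tilde f_j$ be the pilot computed from the $n-1$ observations other than $X_j$. Hall's criterion, with the same truncation as in (1.2), is

$$\hat J=\int\check f^2w-\frac2{n(n-1)}\sum_j\sum_{i\ne j}w(X_j)\,\Phi\{X_j-X_i,\tilde f_j(X_i)\}.\tag{1.3}$$

The shortcut criterion is

$$J^*=\int\check f^2w-\frac2{n(n-1)}\sum_j\sum_{i\ne j}w(X_j)\,\Phi\{X_j-X_i,\tilde f(X_i)\}.\tag{1.4}$$

## 2. What the shortcut estimates

An observation that stays in the pilot narrows the kernels of its neighbours, and so raises the estimate at its own position. In this section we show that the effect on the criterion is of size $(nh^p)^{-1}$, the size of the variance. We assume the following.

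**(K)** $K(u)=\kappa(|u|)$ is a probability density. The function $\kappa$ is continuous and nonincreasing on $[0,\infty)$. Except at finitely many points $r_l>0$, it has two continuous derivatives and satisfies $|\kappa(r)|+|\kappa'(r)|+|\kappa''(r)|\le Ce^{-r}$.

**(F)** The weight $w$ is nonnegative, bounded and measurable, vanishes outside a compact set $\mathscr R$, and has $\int w>0$. The density $f$ is bounded. It is positive, with four continuous derivatives, on an open set containing $\mathscr R_A=\{y:\operatorname{dist}(y,\mathscr R)\le A\}$.

Like Stone [14], we select from a finite set of bandwidths. Fix $0<\eta<1/(p+8)$, and let $\mathscr G$ consist of the integer powers of $1+1/\log n$ that lie in $[n^{-1/p},n^{-\eta}]$.

Define $L(u)=\frac12\{pK(u)+u\cdot\nabla K(u)\}$, so that $\int L=0$ and $L(0)=pK(0)/2$. For $\rho>0$ put

$$v(\rho)=\int(K+L*K_\rho)^2,\qquad s(\rho)=v(\rho)-2\int LK_\rho.\tag{2.1}$$

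Both functions extend continuously to $[0,\infty]$, with

$$v(0)=\int(K+L)^2,\qquad s(0)=v(0)-pK(0),\qquad v(\infty)=s(\infty)=\int K^2 .$$

Since $K+L*K_\rho$ integrates to 1, $v$ is positive, and hence bounded away from zero. Let

$$V(\tau)=\int v(\tau f^{1/2})f^{1+p/2}w,\qquad S(\tau)=\int s(\tau f^{1/2})f^{1+p/2}w,$$

$$B=\int(E\check f-f)^2w,\qquad Q=(nh^p)^{-1}+B,$$

$$g(x)=\frac1{24}\int K(z)\,(z\cdot\nabla)^4(1/f)(x)\,dz,\qquad c_n=\int f^2w-\frac2n\sum_jf(X_j)w(X_j).$$

The variable $c_n$ involves neither bandwidth.

**THEOREM 2.1.** *Assume (K) and (F), and let $\eta<\beta<1/p$. Uniformly in $h,h_1\in\mathscr G$ with $h_1\ge n^{-\beta}$,*

$$\mathrm{WISE}=\frac{V(h_1/h)}{nh^p}+B+o_P(Q),\qquad \hat J-c_n=\mathrm{WISE}+o_P(Q),\tag{2.2}$$

*whereas*

$$J^*-c_n=\frac{S(h_1/h)}{nh^p}+B+o_P(Q).\tag{2.3}$$

*Moreover, uniformly in $x\in\mathscr R$ and in all $h,h_1\in\mathscr G$,*

$$E\check f(x)-f(x)=h^4g(x)+o(h^4)+O\{h^2h_1^2+(nh_1^p)^{-1}\}.\tag{2.4}$$

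**REMARK 2.1.** The difference $v(0)-s(0)=pK(0)$ has a simple source. When $h_1\ll h$, an observation changes the pilot by about $(nh_1^p)^{-1}$ at each of about $nh_1^p$ neighbours, and these two factors cancel.

**REMARK 2.2.** The ratio $h_1/h$ is unrestricted, and $K$ may have corners. Both features are used in Section 3.

**PROOF OF THEOREM 2.1.** Put $N=nh_1^p$. Unless otherwise stated, $h$ and $h_1$ are any numbers in $[n^{-1/p},n^{-\eta}]$, so that $N\geq1$ may be bounded. Constants $c,C>0$ do not depend on $n$, $h$, $h_1$ or the points considered, and $n$ is large.

We use the Efron–Stein inequality [4] in the following form. If $Y$ is a function of the sample, and each $Y_j$ is a function of the observations other than $X_j$, then $\operatorname{var}Y\le\sum_jE(Y-Y_j)^2$.

*(i) Preliminary bounds.* Let $f_0$ be a positive $C^4$ function on $\mathbb R^p$ which equals $f$ near $\mathscr R_A$ and is constant outside a compact set. Put $m=K_{h_1}*f_0$.

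Call $T$ a *pilot value at $y$* if it has the conditional law of $\tilde f(X_1)$ given $X_1=y$ and given at most two further observations. Such a $T$ is a sum of independent terms in $[0,K(0)/N]$, and $T\ge K(0)/N$. If $y\in\mathscr R_A$, then $ET\ge c$, $|ET-m(y)|\le C/N$ and $\operatorname{var}T\le C/N$. Bernstein's inequality gives
$$P(|T-ET|>d)\le2\exp\{-cN\min(d,d^2)\}.$$
Hence, for $y\in\mathscr R_A$ and every $q\ge1$,

$$E|T-m(y)|^q\le C_qN^{-q/2},\qquad E(T+T^{-1})^q\le C_q.\tag{2.5}$$

For the negative moments, note that the event $T<ET/2$ contributes at most $C_qN^qe^{-cN}$.

The function $\Phi$ is locally absolutely continuous in $t$, with derivative
$$\Phi'(u,t)=t^{-1}L_{h/\sqrt t}(u)I(|u|\le A).$$
Put $\Psi(u)=(1+|u|)^{-p-1}$ and $\omega(t)=(t+t^{-1})^{p+2}$. By (K),

$$|\Phi(u,t)|+|\Phi'(u,t)|\le C\omega(t)\,\Psi_h(u)\,(1+|u|/h)^{-1}I(|u|\le A).\tag{2.6}$$

Next, let $t_0$ lie in a fixed compact subset of $(0,\infty)$, let $b=h/\sqrt{t_0}$, and let $|t-t_0|\le d\le d_0$, where $d_0$ is a small constant. Then

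$$|\Phi(u,t)-\Phi(u,t_0)|+|\Phi'(u,t)-\Phi'(u,t_0)|\le Cd\,\Psi_b(u)+Cb^{-p}\sum_lI\big(\big||u|/b-r_l\big|\le Cd\big).\tag{2.7}$$

The last sum accounts for the jumps of $L$.

Define

$$F_j(x)=\frac1n\sum_{i\ne j}\Phi\{x-X_i,\tilde f(X_i)-n^{-1}K_{h_1}(X_i-X_j)\},$$

$$\Lambda_j(x)=\frac1n\sum_{i\ne j}K_{h_1}(X_i-X_j)\int_0^1\Phi'\{x-X_i,\tilde f(X_i)-\lambda n^{-1}K_{h_1}(X_i-X_j)\}\,d\lambda .$$

Thus $F_j$ is the estimator computed without $X_j$, but with divisor $n$ at both stages. The second argument of $\Phi'$ lies between $\max\{\tilde f(X_i)/2,\ \tilde f(X_i)-K(0)/N\}$ and $\tilde f(X_i)$. We have

$$\Delta_j(x)\equiv\check f(x)-F_j(x)=n^{-1}\big[\Phi\{x-X_j,\tilde f(X_j)\}+\Lambda_j(x)\big].\tag{2.8}$$

The quantity which separates the two criteria is

$$D=\frac2{n^2}\sum_jw(X_j)\Lambda_j(X_j).$$

*(ii) Random fluctuations.* Let $\Gamma$ be the largest of the following numbers: 1; $\omega\{\tilde f(X_i)\}$ for $X_i\in\mathscr R_A$; and $\sup_xn^{-1}\sum_i\Psi_b(x-X_i)$ for $b=h,h_1$. Then $\Gamma\le n^C$ always, and $P(\Gamma>n^\varepsilon)=O(n^{-q})$ for all $\varepsilon,q>0$.

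For the pilot values this follows from (2.5). For the suprema, divide space into cubes of side $b$ and let $k=\lceil n^{1+\varepsilon}b^p\rceil$. The probability that some cube holds $k$ observations is at most $n(Cnb^p)^{k-1}/k!$, which is $O(n^{-q})$. If no cube does, the supremum is at most $Cn^\varepsilon$.

Write $a\lesssim a'$ if $a\le C_\varepsilon n^\varepsilon a'$ for every $\varepsilon>0$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(w)$, and put
$$e_j=F_j-f,\qquad M=E(\mathrm{WISE})+(nh^p)^{-1}.$$
By (2.6) and (2.8), $|\Delta_j(x)|\le C\Gamma n^{-1}H_j(x,X_j)$ for $x\in\mathscr R$, where

$$H_j(x,z)=\Psi_h(x-z)+\frac1n\sum_{i\ne j}\Psi_h(x-X_i)K_{h_1}(X_i-z).$$

Let $\Gamma_j$ be the larger of $\sup_z\int H_j\,dx$ and $\sup_x\int H_j\,dz$. Then $\Gamma_j\le C\Gamma$ and $H_j\le C\Gamma h^{-p}$, so

$$\int|\Delta_j|w\le C\Gamma^2n^{-1},\qquad\|\Delta_j\|^2\le C\Gamma^4n^{-2}h^{-p}.\tag{2.9}$$

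In particular $E\|e_j\|^2\lesssim M$. By the Cauchy–Schwarz inequality,

$$\int\Big\{\int|e_j(x)|w(x)H_j(x,z)\,dx\Big\}^2f(z)\,dz\le C\Gamma_j^2\|e_j\|^2 .$$

None of $e_j$, $H_j$, $\Gamma_j$ depends on $X_j$, and $\Gamma\le n^\varepsilon$ implies $\Gamma_j\le Cn^\varepsilon$. Integrating first over $X_j$, we therefore obtain $E\langle e_j,\Delta_j\rangle^2\lesssim M/n^2$. Now
$$\mathrm{WISE}-\|e_j\|^2=2\langle e_j,\Delta_j\rangle+\|\Delta_j\|^2$$
and $nh^p\ge1$. The Efron–Stein inequality thus gives $\operatorname{var}(\mathrm{WISE})\lesssim M/n$.

By (2.6), replacing every divisor $n-1$ in (1.3) and (1.4) by $n$ changes the criteria by $O(\Gamma^2/n)$. Put $Z_j=e_j(X_j)w(X_j)-\int e_jwf$. Expanding $\int\check f^2w$ and using (2.8) and (2.9), we find that

$$\hat J=\mathrm{WISE}+c_n-\frac2n\sum_jZ_j+O(\Gamma^2/n),\qquad J^*=\hat J-D+O(\Gamma^2/n).$$

We bound $\sum Z_j$ by a deletion argument which goes back to Rogers and Wagner [12]. Each $Z_j$ has mean zero given the observations other than $X_j$, and $EZ_j^2\lesssim M$. For $k\ne j$, define $F_{jk}$ by omitting both $X_j$ and $X_k$, and define $Z_{jk}$ as $Z_j$ with $F_{jk}$ in place of $F_j$. Integration over $X_k$ shows that $E(Z_{jk}Z_k)=0$. Integration over $X_j$ shows that $E\{(Z_j-Z_{jk})Z_{kj}\}=0$. Hence

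$$|E(Z_jZ_k)|=|E\{(Z_j-Z_{jk})(Z_k-Z_{kj})\}|\le CE\|F_j-F_{jk}\|^2\lesssim n^{-2}h^{-p}.$$

The last step is (2.9) for the sample without $X_j$. It applies because two deletions reduce the pilot at a remaining observation by at most a factor 3. It follows that $E(n^{-1}\sum Z_j)^2\lesssim M/n$.

Finally, $nM\ge n^{p\eta}$, and $\mathscr G^2$ has $O(\log^4n)$ points. Chebyshev's inequality shows that, uniformly over *all* $h,h_1\in\mathscr G$,

$$\mathrm{WISE}=E(\mathrm{WISE})+o_P(M),\quad\hat J-c_n=\mathrm{WISE}+o_P(M),\quad J^*=\hat J-D+o_P(M).\tag{2.10}$$

*(iii) Formulae for the variance and for $D$.* Put $\delta=N^{-1/4}+h^{1/2}+h_1$, and suppose in this step that $\delta$ is less than a small constant. Fix $x\in\mathscr R$. Let $b=hf(x)^{-1/2}$, $\rho=h_1/b$ and

$$\chi(u)=\delta\Psi(u)+\sum_lI\big(\big||u|-r_l\big|\le C\delta\big).$$

Each of $\int\chi$, $\int\chi^2$ and $\int\chi K_\rho$ is at most $C\delta$. For the last, use $K_\rho(u)\le C|u|^{-p}$.

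If $T$ is a pilot value at $y$, then

$$E\sup_t\Big\{|\Phi(x-y,t)-K_b(x-y)|+\Big|\Phi'(x-y,t)-\frac{L_b(x-y)}{f(x)}\Big|\Big\}^2\le C\chi_b(x-y)^2,\tag{2.11}$$

where the supremum is over $\max\{T/2,T-K(0)/N\}\le t\le T$. For $|x-y|>h^{1/2}$ this follows by bounding the four terms separately, using (K), (2.5) and (2.6). Suppose $|x-y|\le h^{1/2}$. The event $|T-m(y)|>N^{-1/4}$ has probability at most $C\delta^4$, and by the Cauchy–Schwarz inequality it contributes at most $C\delta^2\Psi_b(x-y)^2$. Off that event $|t-f(x)|\le C\delta$, and (2.7) applies.

By (2.11) we may write

$$\Lambda_1(x)=\frac1n\sum_{i\ge2}K_{h_1}(X_i-X_1)\Big\{\frac{L_b(x-X_i)}{f(x)}+\xi_i\Big\},$$

where $E(\xi_i^2\mid X_1,X_i,X_k)\le C\chi_b(x-X_i)^2$ for every $k$. Condition on $X_1=z$. Since $|f(y)-f(x)|\le C|y-x|$ for all $y$, the mean of the part involving $L_b$ differs from $(L_b*K_{h_1})(x-z)$ by at most $C(\chi_b*K_{h_1})(x-z)$. That part is a sum of independent terms. For the other part, expand the square and apply the conditional Cauchy–Schwarz inequality to $\xi_i\xi_k$. Together these give

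$$\begin{aligned}&E\big[\{\Lambda_1(x)-(L_b*K_{h_1})(x-z)\}^2\mid X_1=z\big]\\&\qquad\le C(\chi_b*K_{h_1})(x-z)^2+Cn^{-1}\big[\{(\chi_b)^2+(L_b)^2\}*(K_{h_1})^2\big](x-z).\end{aligned}\tag{2.12}$$

We use (2.12) twice. First integrate it against $f(z)$. With $U=K_b+L_b*K_{h_1}$, and in view of (2.8) and (2.11), the result is
$$E\{n\Delta_1(x)-U(x-X_1)\}^2\le C\delta h^{-p}.$$
By the Efron–Stein inequality, $\check f(x)-n^{-1}\sum_jU(x-X_j)$ has variance at most $C\delta/(nh^p)$. Furthermore
$$\int U^2=b^{-p}v(\rho),\qquad |U|\le Ch^{-p},\qquad \int|U|\le C,\qquad\int|u||U(u)|\,du\le C\delta.$$
Therefore $\operatorname{var}U(x-X_1)=h^{-p}\{f(x)^{1+p/2}v(\rho)+O(\delta)\}$, and

$$nh^p\int(\operatorname{var}\check f)\,w=V(h_1/h)+O(\delta^{1/2}).\tag{2.13}$$

Second, put $z=x$ in (2.12). Its right side is then at most $C\delta^2h^{-2p}$. So, given $X_1=x$, the variable $h^p\Lambda_1(X_1)$ is within $C\delta$ of $f(x)^{p/2}\int LK_\rho$ in mean. Thus $nh^pD$ is within $C\delta$, in mean, of an average of bounded independent variables with expectation $(V-S)(h_1/h)$. As $n^{-1/2}\le\delta$,

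$$E\,|nh^pD-(V-S)(h_1/h)|\le C\delta.\tag{2.14}$$

If $h_1\ge n^{-\beta}$, then $\delta\le Cn^{-c}$. Markov's inequality, summed over the grid, shows that $nh^pD-(V-S)(h_1/h)\to0$ uniformly in probability. With (2.10) and (2.13), this proves (2.2) and (2.3).

*(iv) Formula for the bias.* We have $E\check f(x)=\int f(y)E\Phi(x-y,T_y)\,dy$, where $T_y$ has the law of $\tilde f(X_1)$ given $X_1=y$. Expand $\Phi$ to first order about $m(y)$. The linear term contributes $O(N^{-1})$.

Put $d=|T_y-m(y)|$ and $\zeta(y)=|x-y|m(y)^{1/2}/h$. By (2.6) when $d>d_0$, and by (2.7) otherwise, the remainder is at most

$$Cd^2\omega(T_y)\Psi_h(x-y)+Cd\,h^{-p}\sum_lI\{|\zeta(y)-r_l|\le Cd,\ d\le d_0\}$$

for $|x-y|\le A$, and it vanishes elsewhere. The first term contributes $O(N^{-1})$ by (2.5). The $l$th term of the sum vanishes unless $|x-y|\le Ch$, and by (2.5) its mean is at most
$$Ch^{-p}N^{-1/2}\{1+N^{1/2}|\zeta(y)-r_l|\}^{-2}.$$
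On $|x-y|\le Ch$, the derivative of $\zeta$ along rays from $x$ is at least $c/h$. Integration in polar coordinates therefore gives $O(N^{-1})$ again. Thus

$$E\check f(x)=\int f(y)\Phi\{x-y,m(y)\}\,dy+O(N^{-1}).$$

The remaining calculation is essentially that of [6] and [11]. Let $\sigma=m^{-1/2}$ and substitute $z=(x-y)/\{h\sigma(y)\}$. The region $|z|>h^{-1/2}$ contributes $O\{\exp(-ch^{-1/2})\}$. On the rest the substitution is one-to-one, and gives $\int_{|z|\le h^{-1/2}}K(z)G(x,hz)\,dz$, where

$$G(x,a)=\frac{f_0(y)}{1+a\cdot\nabla\sigma(y)},\qquad y+a\sigma(y)=x .$$

The derivatives of $f_0$ and $\sigma$ up to order four are bounded and equicontinuous, and $\nabla\sigma$ appears multiplied by $a$. Hence $G$ has a fourth-order expansion in $a$, with continuous coefficients and uniform remainder $o(|a|^4)$. For smooth compactly supported $\psi$,
$$\int\psi(x)G(x,a)\,dx=\int f_0(y)\psi\{y+a\sigma(y)\}\,dy.$$
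This identifies the term of order $k$ as $(-a\cdot\nabla)^k(f_0\sigma^k)(x)/k!$.

The odd terms integrate to zero against $K$. Since $m-f_0=O(h_1^2)$ in $C^2$, the second derivatives of $f_0\sigma^2=f_0/m$ are $O(h_1^2)$. Since $m\to f_0$ in $C^4$, the fourth derivatives of $f_0\sigma^4$ converge to those of $1/f_0$. This proves (2.4). □

## 3. Bandwidths chosen by the shortcut

Call $K$ *standard* if it is the standard normal density, or if it is proportional to $(1-|u|^2)_+^\nu$ for an integer $\nu\ge1$. The values $\nu=1,2,3$ give the Epanechnikov, biweight and triweight kernels. Standard kernels satisfy (K).

Limits of random quantities are in probability. We write $Y_n\asymp a_n$ if $P(c\le Y_n/a_n\le C)\to1$ for some constants $c,C>0$. The loss at the bandwidths chosen by the shortcut is denoted by $\mathrm{WISE}^*$.

Suppose first that the pilot bandwidth is given. When $\int g^2w>0$, define

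$$h_0=\Big\{\frac{pV(0)}{8n\int g^2w}\Big\}^{1/(p+8)},\qquad\theta=\frac{s(0)}{v(0)}=1-\frac{pK(0)}{\int(K+L)^2}<1 .$$

Here $h_0$ is the asymptotically optimal final bandwidth.

**THEOREM 3.1.** *Assume (K), (F) and $\int g^2w>0$. Let $h_1\in\mathscr G$, possibly data-dependent, satisfy $h_1\asymp n^{-1/(p+4)}$. Let $h^*$ minimize $J^*$ over $h\in\mathscr G$, and let $\mathrm{WISE}_0=\min_{h\in\mathscr G}\mathrm{WISE}$. Then $\mathrm{WISE}_0\asymp n^{-8/(p+8)}$, and the following hold.*

(a) *In every dimension, $h^*/h_0\le\max(\theta,0)^{1/(p+8)}+o_P(1)$, and for some $c>0$,*
$$P\{\mathrm{WISE}^*\ge(1+c)\mathrm{WISE}_0\}\to1.$$

(b) *If $K$ is standard and $p=1$, then $\theta>0$,*
$$\frac{h^*}{h_0}\to\theta^{1/9},\qquad\frac{\mathrm{WISE}^*}{\mathrm{WISE}_0}\to\frac{8+\theta}{9\,\theta^{1/9}}.$$

(c) *If $K$ is standard and $p\ge2$, then*
$$h^*\asymp n^{-1/(p+4)},\qquad \mathrm{WISE}^*\asymp n^{-4/(p+4)}.$$

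Now let the shortcut choose both bandwidths.

**THEOREM 3.2.** *Assume (F), and let $K$ be standard.*

(a) *Let $1/(p+8)<\beta<1/p$, and let $(h^*,h_1^*)$ minimize $J^*$ over $h,h_1\in\mathscr G$ with $h_1\ge n^{-\beta}$. If $p=1$, then $\mathrm{WISE}^*=O_P(n^{-8/9})$. If $p\ge2$, then*
$$n^\beta h_1^*\to1,\qquad h^*\asymp n^{-\beta},\qquad\mathrm{WISE}^*\asymp n^{-(1-p\beta)}.$$

(b) *If $p\ge2$ and $J^*$ is minimized over all $h,h_1\in\mathscr G$, the estimator is inconsistent:*
$$\lim_{c\downarrow0}\ \liminf_{n\to\infty}P(\mathrm{WISE}^*\ge c)=1 .$$

**REMARK 3.1.** For the normal kernel on the line, $\theta=1-16\sqrt2/27$, and the limits in Theorem 3.1(b) are $0.817$ and $1.110$. For the Epanechnikov kernel, $\theta=1/3$, and the limits are $0.885$ and $1.046$. These numbers depend on neither $f$ nor $w$.

**REMARK 3.2.** The critical dimension can be interpreted through minimal penalties [2, 10]. For $h_1\ll h$, the estimator fluctuates like a linear one with kernel $K+L$. Full deletion acts as a penalty proportional to $(K+L)(0)=(1+p/2)K(0)$. The shortcut charges only $K(0)$, which is the fraction $2/(p+2)$ of this.

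The Epanechnikov kernel satisfies $\int(K+L)^2=(K+L)(0)$, as a projection kernel does. In that situation the minimal penalty is half the correct one, and $2/(p+2)=1/2$ when $p=2$. The bivariate Epanechnikov kernel thus lies exactly on the boundary, with $s(0)=0$. Its corner decides the outcome, as the proof of Lemma 3.1 shows.

**REMARK 3.3.** The fault is easily repaired. Hall's criterion has no more terms than the shortcut, and requires only the update
$$\tilde f_j(X_i)=\{n\tilde f(X_i)-K_{h_1}(X_i-X_j)\}/(n-1).$$
By (2.10), minimizing it over all of $\mathscr G^2$ gives a consistent estimator. So the failure in Theorem 3.2(b) is due to the shortcut, and not to the width of the search.

In the setting of Theorem 3.1 one may instead add
$$pK(0)\,n^{-2}h^{-p}\sum_jw(X_j)\tilde f(X_j)^{p/2}$$
to $J^*$. By (2.5) this replaces $s$ by $s+pK(0)$ in (2.3). Since $L\le L(0)$, the new function is at least $v$, with equality at zero. The proof of Theorem 3.1(b) then applies with $\theta=1$, and gives asymptotic optimality in every dimension.

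**REMARK 3.4.** The results are asymptotic. In the plane, the ratio $h_0/h_1$ in Theorem 3.1 grows only like $n^{1/15}$, so the loss in part (c) may emerge slowly. We have not determined what happens on the line when the search includes pilot bandwidths of order $n^{-1}$.

Both theorems rest on the sign of $s$.

**LEMMA 3.1.** *Let $K$ be standard. If $p=1$, then $s(\rho)\ge(\frac32-\sqrt2)\int K^2$ for all $\rho\ge0$. If $p\ge2$, then $s(\rho)<0$ for all sufficiently small $\rho>0$.*

**PROOF.** Put $a=p/2$ and $R=\int K^2$. Integration by parts gives $2\int KL=aR$ and $\int L^2=\frac14\int(u\cdot\nabla K)^2$. For the polynomial kernels, beta integrals give

$$\frac{K(0)}R=\prod_{i=\nu+1}^{2\nu}\Big(1+\frac ai\Big),\qquad\int L^2=a(a+1)\alpha R,\qquad\alpha=\frac\nu{4\nu-2}.$$

For the normal kernel $K(0)/R=2^a$, and the second formula holds with $\alpha=1/4$. Since $\frac12\le\sum_{i=\nu+1}^{2\nu}i^{-1}\le\log2$, we have in every case

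$$1+a/2\le K(0)/R\le2^a,\qquad v(0)=(1+a)(1+a\alpha)R.\tag{3.1}$$

CASE (a). $p\ge2$. We have $\alpha\le1/2$, with equality only for the Epanechnikov kernel. By (3.1),
$$s(0)=v(0)-2aK(0)\le(1-a)K(0),$$
and the inequality is strict for the other kernels. So $s(0)<0$, and continuity finishes the argument, unless $p=2$ and $\nu=1$.

In that case $s(0)=0$, $L(u)=(2/\pi)(1-2|u|^2)I(|u|<1)$, and

$$s(\rho)=2\int L\,(K*K_\rho-K)-2\Big\{\int LK_\rho-L(0)\Big\}-\Big\{\int L^2-\int(L*K_\rho)^2\Big\}.$$

The function $K*K_\rho-K$ is $O(\rho)$ within distance $\rho$ of the unit circle, and $O(\rho^2)$ elsewhere. The first term is therefore $O(\rho^2)$. So is the second, because $L$ is quadratic near zero. The last quantity in braces equals

$$\frac12\int(K*K)(y)\int\{L(u+\rho y)-L(u)\}^2\,du\,dy.$$

Since $L$ jumps by $2/\pi$ across the unit circle, the inner integral is at least $c\rho|y|$ for small $\rho$ and $|y|\le2$. Hence $s(\rho)\le-c\rho+O(\rho^2)$.

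CASE (b). $p=1$. Let $W=K*K$. Then $L=\frac12(uK)'$ and $L*K=\frac14(uW)'$. The density $K_\rho$ is a mixture of uniform densities on intervals $[-y,y]$. Dropping $\int(L*K_\rho)^2$ from (2.1), we obtain

$$s(\rho)\ge R+2\int(L*K-L)K_\rho\ge\inf_{y>0}\{R+\tfrac12W(y)-K(y)\}.$$

Put $t=\nu y^2$ for the polynomial kernels and $t=y^2/2$ for the normal. By (3.1), $K(y)\le\sqrt2Re^{-t}$. Also

$$W(y)=R-\tfrac12\int\{K(u+y)-K(u)\}^2du\ge R-\tfrac12y^2\int K'^2 .$$

The ratio $\int K'^2/R$ equals $\nu(4\nu+1)/(4\nu-2)\le5\nu/2$ for the polynomial kernels, and $1/2$ for the normal. Thus $W(y)\ge R(1-5t/4)_+$, and

$$s(\rho)\ge R\,\inf_{t\ge0}\{1+\tfrac12(1-5t/4)_+-\sqrt2e^{-t}\}.$$

The function in braces is increasing, because $\sqrt2e^{-4/5}>5/8$. Its infimum is therefore $\frac32-\sqrt2$. The case $\rho=0$ follows by continuity. □

**PROOF OF THEOREM 3.1.** Apply Theorem 2.1 with $1/(p+4)<\beta<1/p$. Its uniformity allows $h_1$ to depend on the data. We have $h_1/h_0\to0$, $(nh_1^p)^{-1}\asymp h_1^4$ and $h^8+(nh^p)^{-1}\ge ch_0^8$. So (2.4) gives, uniformly in $h$,
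$$B=h^8\int g^2w+o_P\{h^8+(nh^p)^{-1}\}.$$
Put $u=h/h_0$ and $a_n=8nh_0^p/V(0)$. Then, uniformly,

$$\begin{aligned}a_n\mathrm{WISE}&=8u^{-p}\,V(h_1/h)/V(0)+pu^8+o_P(u^{-p}+u^8),\\ a_n(J^*-c_n)&=8u^{-p}\,S(h_1/h)/V(0)+pu^8+o_P(u^{-p}+u^8).\end{aligned}\tag{3.2}$$

For fixed $\varepsilon>0$, the ratios $V(h_1/h)/V(0)$ and $S(h_1/h)/V(0)$ tend to 1 and $\theta$, uniformly on $u\ge\varepsilon$. Since $V$ is bounded below, small values of $u$ make $a_n\mathrm{WISE}$ large. Hence $a_n\mathrm{WISE}_0\to8+p$. Outside any neighbourhood of $u=1$, $a_n\mathrm{WISE}$ exceeds $8+p$ by a fixed amount, with probability tending to 1.

CASE (a). The function $8\theta u^{-p}+pu^8$ increases strictly to infinity for $u>u_0=\max(\theta,0)^{1/(p+8)}$. Let $u_0<u_1<u_2$. With probability tending to 1, the grid point nearest $u_1h_0$ has a smaller value of $J^*$ than every $h\ge u_2h_0$. Thus $h^*/h_0\le u_0+o_P(1)$. The assertion about the loss follows because $u_0<1$.

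CASE (b). By Lemma 3.1, $\inf S>0$, so small values of $u$ also make $a_n(J^*-c_n)$ large. Therefore $h^*/h_0$ converges to the minimizer $\theta^{1/9}$ of $8\theta u^{-1}+u^8$. Substitution in the first line of (3.2) gives the ratio of losses.

CASE (c). Put $N=nh_1^p$, $\tau=h_1/h$ and $\varphi(\tau)=\tau^pS(\tau)$. The function $\varphi$ is continuous, vanishes at zero, and is at least $c\tau^p$ for large $\tau$. By Lemma 3.1 it is negative for small $\tau>0$. It therefore attains a minimum $-\mu<0$, on a compact set $\mathscr T\subset(0,\infty)$. By (2.3),

$$N(J^*-c_n)=\varphi(\tau)+NB+o_P(\tau^p+NB).\tag{3.3}$$

For $\tau$ in a compact subset of $(0,\infty)$, (2.4) gives

$$NB\le C(Nh_1^8+N^{-1}),\tag{3.4}$$

which tends to zero. So the minimum of (3.3) over the grid is at most $-\mu+o_P(1)$. Since $B\ge0$ at every grid point, (3.3) now forces $\operatorname{dist}(h_1/h^*,\mathscr T)\to0$. Then (2.2) and (3.4) give $\mathrm{WISE}^*\asymp N^{-1}\asymp n^{-4/(p+4)}$. □

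**PROOF OF THEOREM 3.2.**

CASE (a). Let $p=1$. By Lemma 3.1 and Theorem 2.1, with probability tending to 1 both $J^*-c_n$ and WISE lie between $cQ$ and $CQ$ at every admissible pair. At a pair with $h=h_1\sim n^{-1/9}$ we have $Q=O(n^{-8/9})$ by (2.4). This proves the first assertion.

Let $p\ge2$, and put $N_0=n^{1-p\beta}$. Take the smallest admissible $h_1$, and choose $h$ so that $h_1/h$ converges to a point $\tau_0\in\mathscr T$. The bound (3.4) tends to zero, because $1/(p+8)<\beta<1/p$. Hence $N_0(J^*-c_n)\to-\mu$ at this pair.

On the other hand, (3.3) gives, uniformly over admissible pairs,
$$N_0(J^*-c_n)\ge-(N_0/N)\{\mu+o_P(1)\}.$$
So $N/N_0\to1$ at the selected pair. As before, it follows that $\operatorname{dist}(h_1^*/h^*,\mathscr T)\to0$ and $\mathrm{WISE}^*\asymp N_0^{-1}$.

CASE (b). Fix $\gamma>0$. We show that the selected $h$ is of order $n^{-1/p}$ with high probability, and then that no such bandwidth gives a consistent estimator.

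*(i) The minimum of $J^*-c_n$ is bounded away from zero.* Take a grid pair with $h_1/h\to\tau_0\in\mathscr T$ and $N\to\ell$, where $\ell$ is a large constant. Then $\delta\to\ell^{-1/4}$ and $M=O(1)$. By (2.10), (2.13), (2.14) and (3.4),

$$N(J^*-c_n)=-\mu+\xi+o_P(1),\qquad\limsup_{n\to\infty} E|\xi|\le C\ell^{-1/8},$$

where $C$ does not depend on $\ell$. For a sufficiently large $\ell=\ell(\gamma)$, Markov's inequality gives

$$\liminf_{n\to\infty}P\Big\{\min_{\mathscr G^2}(J^*-c_n)\le-\frac\mu{2\ell}\Big\}\ge1-\gamma.\tag{3.5}$$

*(ii) A uniform bound for $D$.* Insert $|\Phi'(u,t)|\le Ch^{-p}t^{p/2-1}$ in the definition of $D$, and sum over $j$ first. Since $n^{-1}\sum_jK_{h_1}(X_i-X_j)=\tilde f(X_i)$, we obtain

$$nh^p|D|\le\frac Cn\sum_i\tilde f(X_i)^{p/2}I(X_i\in\mathscr R_A).$$

We claim that the maximum of the right side over $h_1$ is $O_P(1)$. By monotonicity of $\kappa$, we have $K_b\le2^pK_{b'}$ for $b\le b'\le2b$. It is therefore enough to consider $h_1=2^{-k}n^{-\eta}\ge n^{-1/p}$, for integers $k\ge0$. Now $\tilde f^{p/2}\le C+C|\tilde f-m|^{2p}$. By (2.5) the last term contributes a mean of at most $CN^{-p}$, and these bounds have a bounded sum over $k$. This proves the claim.

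By (2.10), it follows that $J^*-c_n\ge-O_P(1)(nh^p)^{-1}$ uniformly on $\mathscr G^2$. Comparison with (3.5) yields a constant $C_\gamma$ such that

$$\liminf_{n\to\infty}P\{n(h^*)^p\le C_\gamma\}\ge1-2\gamma.\tag{3.6}$$

*(iii) Bandwidths with $nh^p\le C_\gamma$ are inconsistent.* Take any grid pair satisfying this inequality, and fix $x\in\mathscr R$. Let $\Omega$ be the event that the open ball with centre $x$ and radius $\lambda h$ contains no observation, where $\lambda$ is a constant. Then $P(\Omega)\ge c(\lambda,\gamma)>0$. Given $\Omega$, the observations are independent with density proportional to $f$ outside the ball, and this density is at most $2f$ for large $n$.

Each $y$ outside the ball lies on the boundary of a half-space which misses the ball. As $K$ is spherically symmetric, the conditional pilot at such a $y\in\mathscr R_A$ still has mean at least $c$, where $c$ does not depend on $\lambda$. The proof of (2.5) then gives $E\{\omega(T_y)\mid\Omega\}\le C$, again with $C$ free of $\lambda$. By (2.6),

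$$E\{\check f(x)\mid\Omega\}\le C\int_{|u|\ge\lambda h}\Psi_h(u)\,du\le C/\lambda .$$

Choose $\lambda$ so that the right side is at most $\frac12\inf_{\mathscr R}f$. Jensen's inequality gives
$$E\{\check f(x)-f(x)\}^2\ge P(\Omega)f(x)^2/4.$$
Hence, for some $c_\gamma>0$, we have $E(\mathrm{WISE})\ge2c_\gamma$ at every grid pair with $nh^p\le C_\gamma$.

Since $M\le E(\mathrm{WISE})+1$, (2.10) shows that $\mathrm{WISE}\ge c_\gamma$ at all these pairs simultaneously, with probability tending to 1. By (3.6),
$$\liminf_{n\to\infty}P(\mathrm{WISE}^*\ge c_\gamma)\ge1-2\gamma.$$
As $\gamma$ is arbitrary, the proof is complete. □
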